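# The Fourth-Root Cost of Non-Nested Aggregation Periods in Weakly Convex Split Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The split federated learning algorithm SFL-V1 averages its client-side models every $\tau$ iterations and its server-side models every $\tilde\tau$ iterations. We study the cost of this mismatch on $S$-smooth, $\rho$-weakly convex losses, under full participation and a constant learning rate. The governing quantity is

$$\tau_{\rm eff}=\min\Big\{\operatorname{lcm}(\tau,\tilde\tau),\ \max\big\{\tau,\ \tilde\tau,\ (S/\rho)^{1/4}\sqrt{\tau\tilde\tau}\big\}\Big\}.$$

Consider the squared gradient norm at the global model, averaged over $K\ge\operatorname{lcm}(\tau,\tilde\tau)$ iterations, with initial gap $\Delta$. We prove that the best possible optimization term in a bound on this error is $(S+\rho\tau_{\rm eff})\Delta/K$, up to logarithmic factors. This is the worst-case rate when heterogeneity and noise are polynomially small and not both zero. The lower bound covers every constant learning rate. It holds with exact gradients and nearly identical losses, and also with identical losses and small noise.

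In this regime, nested periods match FedAvg, while the periods $(\tau,\tau-1)$ can be slower by a factor $(S/\rho)^{1/4}$, up to logarithms. The cause is that client disagreement can rotate across the cut and avoid both aggregations.

## 1 Introduction

### 1.1 Motivation

Split federated learning (SFL) [1] divides a model between the clients and a main server. In the variant SFL-V1, each part has one copy per client, and a different server averages each part. With equal periods, the algorithm is FedAvg. Han, Huang, Tian, Tang and Liu [2] single out unequal periods, which they call *dual-paced aggregation*, as the main difficulty in analyzing SFL-V1.

Their non-convex guarantee requires a learning rate $\eta=O(1/(S\tau_{\max}))$, where $\tau_{\max}$ is the longer period. Its optimization term, meaning the term that remains as heterogeneity and noise vanish, is therefore at least of order $S\tau_{\max}\Delta/K$. In this term, a round of local steps is worth one gradient step.

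For FedAvg, more is known. If negative curvature is bounded by $\rho\ll S$, the optimization term falls to $(S+\rho\tau)\Delta/K$ [3]. SFL-V1 averages every parameter at least as often as FedAvg with period $\tau_{\max}$, so one might expect the same improvement. We show that only part of it survives, and we determine how much.

### 1.2 Related Work

**Convergence of SFL and partial averaging.** The model and the question come from [2]. Dachille et al. [4] analyze SFL-V1 with equal periods. Lee et al. [5] average different parameter blocks at different times. They obtain a bound that is independent of the synchronization order, again for $\eta=O(1/(S\tau))$. The effect studied here appears at larger learning rates.

**Local SGD.** Koloskova et al. [6] give the standard small-step analysis. The closest result to ours is the weakly convex FedAvg bound of Luo et al. [3]. We adopt their use of the near non-expansiveness of gradient steps. The lower bounds of [7, 8] concern convex losses and full-model averaging.

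**Proof techniques.** Baillon [9] showed that a convex gradient flow can rotate a vector with little loss of length. That example motivates our construction. We prescribe trajectories and then fit a function to them, as in smooth interpolation [10]. The one-step inequality (A.4) is a weakly convex form of a known estimate for gradient descent; see [11].

### 1.3 Challenges and Contributions

**Challenges.** FedAvg erases all disagreement among clients in every round. SFL-V1 does so only at common multiples of the two periods. In between, disagreement can move into the server-side block before each client-side aggregation and then move back. A sharp analysis must find how much disagreement one fixed weakly convex function can carry in this way.

The following heuristic gives the exponent. Measure disagreement as $\delta$ times the length of a gradient step. Turning it between two aggregations loses a fraction of about $\delta/\tau_{\min}$, and a turn is needed once every $\tau_{\max}$ iterations. Negative curvature restores a fraction $\eta\rho$ per iteration. Thus $\delta\approx\eta\rho\tau\tilde\tau$ can be sustained. Such disagreement can multiply the squared gradient at the global model by $\eta^2S\rho\delta^2$. This factor exceeds one once $\eta\rho(S/\rho)^{1/4}\sqrt{\tau\tilde\tau}>1$.

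**Contributions.** All results concern SFL-V1 with full participation and one constant learning rate, on smooth weakly convex losses.

- We bound the disagreement that can survive dual-paced aggregation (Proposition 3.5). This gives a guarantee with optimization term $\tilde O((S+\rho\tau_{\rm eff})\Delta/K)$ (Theorem 3.6). Up to logarithms, it improves the term $S\tau_{\max}\Delta/K$ by a factor of at least $\min\{\tau_{\max},(S/\rho)^{3/4}\}$.
- We prove a lower bound for every pair of periods, every learning rate, every $N\ge2$ equally weighted clients, and every $K\ge\operatorname{lcm}(\tau,\tilde\tau)$ (Theorem 3.7). The instances are four-dimensional, and the gradient is large on a constant fraction of the iterations.
- The bounds match up to logarithms when heterogeneity and noise are small and not both zero (Corollary 3.8). In that regime, shortening one period by a single iteration can make the optimally tuned worst-case rate polynomially worse.

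Sec. 2 sets up the problem. Sec. 3 states the results, Sec. 4 compares schedules, and Sec. 5 concludes. The proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Model

There are $N$ clients with losses $F_n$ and weights $a_n>0$ that sum to one. The objective is $f=\sum_na_nF_n$. A model $x=[x_c;x_s]$ has a client-side block and a server-side block. We write $x_n^k$ for client $n$'s block together with its server-side copy after $k$ iterations. All copies start at a point $x^0$ with $f(x^0)-\inf f\le\Delta$.

### 2.2 Algorithm Description

Iteration $k=0,\dots,K-1$ has two stages.

**Stage 1: model training.** Each copy takes a stochastic gradient step,
$$x_n^{k+1}\leftarrow x_n^k-\eta\, g_n(x_n^k).$$

**Stage 2: model aggregation.** If $\tau$ divides $k+1$, the client-side blocks are replaced by their weighted mean. If $\tilde\tau$ divides $k+1$, the same is done to the server-side blocks.

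The global model is $\bar x^k=\sum_na_nx_n^k$. Our error measure is
$$\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^k)\|^2 .$$
It averages over iterations, as in [5, 6], whereas [2] averages over rounds.

## 3 Convergence Analysis

### 3.1 Assumptions

The first three assumptions are those used for non-convex objectives in [2].

**Assumption 3.1** (*Smoothness*). Each $\nabla F_n$ is $S$-Lipschitz.

**Assumption 3.2** (*Stochastic gradients*). For all $x$, we have $\mathbb E\,g_n(x)=\nabla F_n(x)$ and $\mathbb E\|g_n(x)-\nabla F_n(x)\|^2\le\sigma^2$. Samples are independent across clients and iterations.

**Assumption 3.3** (*Heterogeneity*). For all $n$ and $x$, we have $\|\nabla F_n(x)-\nabla f(x)\|\le\epsilon$.

**Assumption 3.4** (*Weak convexity*). Each $F_n+\frac\rho2\|\cdot\|^2$ is convex, where $0<\rho\le S$.

For $\rho=S$, Assumption 3.4 follows from Assumption 3.1. Let $\tau_{\min}$, $\tau_{\max}$ and $\tau_{\rm lcm}$ be the minimum, maximum and least common multiple of the periods. Define
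$$\kappa=\frac S\rho,\qquad \tau_{\rm eff}=\min\big\{\tau_{\rm lcm},\max\{\tau_{\max},\kappa^{1/4}\sqrt{\tau\tilde\tau}\}\big\},\qquad L=1+\ln\tau_{\min}.$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.2 Surviving Disagreement

Let $r_k^2=\sum_na_n\|x_n^k-\bar x^k\|^2$. Call a run *ideal* if every client uses the exact gradient of $f$. The copies in an ideal run need not start in agreement.

**Proposition 3.5** (*Surviving disagreement*). Let Assumptions 3.1 and 3.4 hold. Suppose $\eta\le1/S$ and $L^2\eta\rho\tau_{\max}\le c$, and put $W=\lceil1/(\eta\rho)\rceil$. An ideal run started from any state at iteration $k$ satisfies
$$r_{k+W}^2\le\tfrac18r_k^2+C\big(L^2\eta^2\rho\tau\tilde\tau\big)^2\,\|\nabla f(\bar x^k)\|^2 .$$

The proof is in Appendix B.1. The window need not contain any simultaneous aggregation. The proposition says that disagreement can persist only while the model keeps moving, and only in proportion to its speed.

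### 3.3 Upper Bound

**Theorem 3.6** (*SFL-V1: upper bound*). There is an absolute constant $C_0\ge4$ with the following property. Let Assumptions 3.1–3.4 hold, and put $\hat\tau=\min\{\tau_{\rm lcm},C_0L^2\tau_{\rm eff}\}$. If $\eta\le1/\max\{S,\rho\hat\tau\}$, then for every $K$,
$$\mathcal E_K\le\frac{4\Delta}{\eta K}+C\Big(\eta S\sigma^2\sum_na_n^2+\eta^2S^2\tau_{\max}\sigma^2+L^2\eta^2S^2\tau_{\max}^2\epsilon^2\Big).\tag{1}$$

The proof is in Appendix B.2.

**Convergence rate.** For equal weights, balancing the terms of (1) gives
$$\mathcal E_K=O\bigg(\frac{(S+\rho\hat\tau)\Delta}K+\sqrt{\frac{S\Delta\sigma^2}{NK}}+\Big(\frac{S\Delta(\sqrt{\tau_{\max}}\,\sigma+L\tau_{\max}\epsilon)}K\Big)^{2/3}\bigg).$$
Apart from $L$, the last two terms are those of FedAvg with period $\tau_{\max}$. The mismatch enters through the first term.

### 3.4 Lower Bound

**Theorem 3.7** (*SFL-V1: lower bound*). Let $N\ge2$, $a_n=1/N$, $0<\rho\le S$, $\Delta>0$, $\omega>0$ and $K\ge\tau_{\rm lcm}$. Put
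$$\Lambda=\ln\big(NK(1+S\Delta/\omega^2)\big).$$
For every $\eta>0$, there is an instance on $\mathbb R^4$ that satisfies Assumptions 3.1–3.4, has initial gap at most $\Delta$, and obeys
$$\mathbb E\|\nabla f(\bar x^k)\|^2\ge c\,\Big(S+\frac{\rho\,\tau_{\rm eff}}\Lambda\Big)\frac\Delta K\tag{2}$$
for at least $K/16$ of the indices $k<K$. The instance can be chosen of either type:

- **(a)** the gradients are exact, and $\epsilon\le\omega$;
- **(b)** all clients have the same loss and the same gradient distribution, and $\sigma\le\omega$.

The proof is in Appendix C.

**Corollary 3.8** (*Worst-case rate*). Let $N\ge2$, $a_n=1/N$ and $K\ge\tau_{\rm lcm}$. Put $R=(S+\rho\tau_{\rm eff})\Delta/K$, and suppose $0<\kappa^2\epsilon^2+\kappa\sigma^2\le R$. Then, with $\omega=\max\{\epsilon,\sigma\}$,
$$\frac{c}{\Lambda}R\ \le\ \inf_{\eta>0}\ \sup\ \mathcal E_K\ \le\ CL^2R .$$
The supremum is over instances that satisfy Assumptions 3.1–3.4 and have initial gap at most $\Delta$.

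*Proof.* The left inequality follows from Theorem 3.7. For the right one, take $\eta=1/\max\{S,\rho\hat\tau\}$ in (1), and use $\eta S\le1$ and $\eta S\tau_{\max}\le\kappa$. ∎

**Impact of data heterogeneity.** Bound (2) depends only logarithmically on $\omega$. Heterogeneity or noise supplies a small initial disagreement, and the common loss amplifies it. Some perturbation is necessary, because SFL-V1 is gradient descent when $\epsilon=\sigma=0$. Part (b) shows that the weakly convex FedAvg guarantee does not transfer to SFL-V1 even for IID clients.

## 4 Comparison among Aggregation Schedules

The table lists $\tau_{\rm eff}$, up to constants, for $\tilde\tau\le\tau$.

| Periods | $\tau_{\rm eff}$ |
|---|---|
| $\tilde\tau=\tau$ (FedAvg) | $\tau$ |
| $\tilde\tau$ divides $\tau$ | $\tau$ |
| $\tilde\tau\le\tau/\sqrt\kappa$ | $\tau$ |
| $\tau/\tilde\tau=p/q\le2$ in lowest terms | $\tau\min\{q,\kappa^{1/4}\}$ |
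| $\tilde\tau=\tau-1$ | $\tau\min\{\tau,\kappa^{1/4}\}$ |

**More frequent aggregation can be slower.** Take $\kappa=\tau$, $K=T\tau$ and $T\ge\tau$. Let $\kappa^2\epsilon^2+\kappa\sigma^2=S\Delta/K$. The tuned worst-case error is $O(\rho\Delta/T)$ for the periods $(\tau,\tau)$. It is $\tilde\Theta(\tau^{1/4}\rho\Delta/T)$ for the periods $(\tau,\tau-1)$.

**Choice of periods.** In the regime of Corollary 3.8, the penalty disappears, up to logarithms, in two cases. One is that the least common multiple is comparable to the longer period. The other is that the periods differ by a factor of at least about $\sqrt\kappa$.

## 5 Conclusion

We determined the optimization term of constant-step SFL-V1 on smooth weakly convex losses, up to logarithms, for every pair of periods and every $K\ge\tau_{\rm lcm}$. For long periods, FedAvg gains a factor $\kappa$ over the small-step analysis. With comparable coprime periods, SFL-V1 gains $\kappa^{3/4}$, and no constant learning rate does better in the worst case.

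We do not claim that the heterogeneity and noise terms of (1) are tight. The lower bound concerns the global model on a constant fraction of the iterations. It does not cover the best iterate or an individual client's model. Learning-rate schedules, partial participation and SFL-V2 are not treated.

---

# Appendix

Appendix A contains three technical lemmas. Appendix B proves Proposition 3.5 and Theorem 3.6. Appendix C proves Theorem 3.7. The algorithm treats the two blocks symmetrically, so we assume $\tau\ge\tilde\tau$ throughout.

## A Notations and Technical Lemmas

### A.1 Notations

Let $F$ be an $S$-smooth, $\rho$-weakly convex function on a Euclidean space, with $0<\rho\le S\le1$. Put $\Phi(x)=x-\nabla F(x)$ and $h=F+\frac\rho2\|\cdot\|^2$. Define
$$D(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad\mathcal D(x,y)=D(x,y)+D(y,x).$$
The function $h$ is convex and $(S+\rho)$-smooth. By [12, Theorem 2.1.5],
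$$\|\nabla h(x)-\nabla h(y)\|^2\le(S+\rho)\min\{2D(x,y),\ \mathcal D(x,y)\}.\tag{A.1}$$
Writing $\Phi(x)=(1+\rho)x-\nabla h(x)$, expanding the square and using (A.1), we get
$$\|x-y\|^2-4\mathcal D(x,y)\le\|\Phi(x)-\Phi(y)\|^2\le(1+\rho)^2\|x-y\|^2-\mathcal D(x,y).\tag{A.2}$$

A *path* is a sequence with $x_{k+1}=\Phi(x_k)$. For a path $x$, write
$$g_k=\nabla F(x_k),\qquad s_k=\|g_k\|,\qquad b_k(x)=\mathcal D(x_k,x_{k+1})+\rho s_k^2 .$$
Applying (A.2) to consecutive points gives
$$s_k^2-s_{k+1}^2\le4b_k,\qquad b_k\le s_k^2-s_{k+1}^2+4\rho s_k^2.\tag{A.3}$$

### A.2 Technical Lemmas

The first lemma bounds the curvature met by a path in terms of how much the path slows down.

**Lemma A.1** (*Braking*). Every path satisfies the following.

(i) For $k<j$, we have $D(x_j,x_k)\le3(j-k)\sum_{p=k}^{j-1}b_p$.

(ii) There is an absolute constant $C_1$ such that, whenever $m\ge1$ and $\rho m\le1$,
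$$\sum_{p<m}p^2b_p\le\mathcal B_m(x):=(1+C_1\rho m)\|x_0-x_m\|^2-\|x_m-x_{2m}\|^2 .$$

*Proof.* (i) We have $F(x_{p+1})-F(x_p)\le-s_p^2+b_p$. Hence
$$D(x_j,x_k)\le\sum_{p=k}^{j-1}\big(b_p+\langle g_k,g_p\rangle-s_p^2\big)+\frac{\rho(j-k)}2\sum_{p=k}^{j-1}s_p^2 .$$
By (A.3), $\langle g_k,g_p\rangle-s_p^2\le\frac12(s_k^2-s_p^2)\le2\sum_{i=k}^{p-1}b_i$. Together with $\rho s_p^2\le b_p$, this proves (i).

(ii) Apply (A.1) to $D(x_p,x_{p+1})$. The gradient difference is $(1+\rho)g_p-g_{p+1}$, and $S+\rho\le1+\rho$. The inner products cancel, leaving
$$2\big(F(x_p)-F(x_{p+1})\big)\ge s_p^2+\frac{s_{p+1}^2}{1+\rho}.\tag{A.4}$$
For $k<m$, weak convexity and (A.4) give
$$\begin{aligned}\|x_{k+1}-x_m\|^2&\le(1+\rho)\|x_k-x_m\|^2-2\big(F(x_k)-F(x_m)\big)+s_k^2\\&\le(1+\rho)\|x_k-x_m\|^2-\frac1{1+\rho}\Big(2\sum_{k<p<m}s_p^2+s_m^2\Big).\end{aligned}$$
Iterating over $k$ yields
$$\Sigma:=\sum_{p<m}2ps_p^2+ms_m^2\le(1+\rho)^{m+1}\|x_0-x_m\|^2 .$$
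By (A.3) and summation by parts,
$$\sum_{p<m}p(p+1)b_p\le(1+2\rho m)\Sigma-m^2s_m^2 .$$
Finally, (A.2) gives $\|x_m-x_{2m}\|\le(1+\rho)^m\min\{ms_m,\|x_0-x_m\|\}$. Therefore
$$m^2s_m^2\ge(1-2\rho m)\|x_m-x_{2m}\|^2\ge\|x_m-x_{2m}\|^2-C\rho m\|x_0-x_m\|^2 .$$
The last three displays prove (ii). ∎

The next lemma bounds how far the difference of two paths can move.

**Lemma A.2** (*Rotation*). Let $x$ and $y$ be paths. Put $e_k=x_k-y_k$ and $\ell_k=\mathcal D(x_k,y_k)+\rho\|e_k\|^2$. If $m\ge1$, $\rho m\le1$, $0\le J\le m$ and $0<\gamma\le1$, then
$$\|e_J-e_0\|^2\le C(1+\ln m)\Big[\frac1\gamma\sum_{k<J}\ell_k+\gamma\big(\mathcal B_m(x)+\mathcal B_m(y)\big)\Big].$$

*Proof.* Let $u_k=\nabla h(x_k)-\nabla h(y_k)$, so that $e_k-e_{k+1}=u_k-\rho e_k$. By (A.1),
$$\|e_{k+1}-e_k\|^2\le4\ell_k.\tag{A.5}$$
For $k<j\le m$, the definition of $D$ gives
$$0\le D(x_j,y_k)+D(y_j,x_k)=D(x_j,x_k)+D(y_j,y_k)+\mathcal D(x_k,y_k)-\langle u_k,e_k-e_j\rangle .$$
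Also $\|e_j\|\le3\|e_k\|$ by (A.2). It follows that
$$\begin{aligned}\|e_k-e_j\|^2-\|e_{k+1}-e_j\|^2&\le2\langle u_k-\rho e_k,\ e_k-e_j\rangle\\&\le4\ell_k+2D(x_j,x_k)+2D(y_j,y_k).\end{aligned}$$
Sum over $i\le k<j$ and apply Lemma A.1(i):
$$\|e_j-e_i\|^2\le4\sum_{k=i}^{j-1}\ell_k+6(j-i)^2\sum_{p=i}^{j-1}\big(b_p(x)+b_p(y)\big).\tag{A.6}$$

Partition $[0,J]$ by moving from $i$ to $\min\{J,\ i+\max(1,\lfloor\gamma i\rfloor)\}$. Since $\max(1,\lfloor\gamma i\rfloor)\ge\gamma i/2$, there are at most $C(1+\ln m)/\gamma$ pieces. Use (A.5) on pieces of length one. Use (A.6) on the others, where $j-i\le\gamma p$ for all $p\ge i$. By Lemma A.1(ii), the squared increments of $e$ over the pieces sum to at most
$$4\sum_{k<J}\ell_k+6\gamma^2\big(\mathcal B_m(x)+\mathcal B_m(y)\big).$$
Cauchy–Schwarz finishes the proof. ∎

The last lemma is a variant of standard interpolation results [10]. We include a proof because the interpolant must be bounded below.

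**Lemma A.3** (*Interpolation*). Let $\delta,\rho_1>0$ with $\delta\rho_1\le\frac12$. Suppose finitely many triples $(x_i,G_i,\varphi_i)$ satisfy $\varphi_i\ge\frac\delta2\|G_i\|^2$ and, for all $i,j$,
$$\varphi_j-\varphi_i-\langle G_i,x_j-x_i\rangle+\frac{\rho_1}4\|x_j-x_i\|^2\ge\delta\|G_j-G_i\|^2.\tag{A.7}$$
Then there is a $(1/\delta)$-smooth, $2\rho_1$-weakly convex function $f_0\ge0$ with $f_0(x_i)=\varphi_i$ and $\nabla f_0(x_i)=G_i$.

*Proof.* Put $p_i=x_i-\delta G_i$ and $\phi_i=\varphi_i-\frac\delta2\|G_i\|^2\ge0$. Define
$$q_i(p)=\phi_i+\langle G_i,p-p_i\rangle-\tfrac{\rho_1}2\|p-p_i\|^2,\qquad\phi=\max\{0,\max_iq_i\}.$$
The function $\phi$ is $\rho_1$-weakly convex. Direct expansion gives
$$\phi_j-q_i(p_j)=\varphi_j-\varphi_i-\langle G_i,x_j-x_i\rangle-\tfrac\delta2\|G_j-G_i\|^2+\tfrac{\rho_1}2\|p_j-p_i\|^2 .$$
This is nonnegative by (A.7), since $\|p_j-p_i\|^2\ge\frac12\|x_j-x_i\|^2-\delta^2\|G_j-G_i\|^2$. Hence $\phi(p_j)=q_j(p_j)$.

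Let $f_0(x)=\min_p\{\phi(p)+\|x-p\|^2/(2\delta)\}$. Adding $\rho_1\|x\|^2$ to the expression in braces makes it jointly convex in $(x,p)$, so $f_0$ is $2\rho_1$-weakly convex. The function $f_0-\|\cdot\|^2/(2\delta)$ is an infimum of affine functions, so it is concave. As $2\rho_1\le1/\delta$, these two facts make $f_0$ a $(1/\delta)$-smooth function.

At $x=x_j$ the minimizer is $p_j$. Indeed, this holds with $q_j$ in place of $\phi$, and $\phi\ge q_j$ with equality at $p_j$. Thus $f_0(x_j)=\varphi_j$ and $\nabla f_0(x_j)=(x_j-p_j)/\delta=G_j$. ∎

## B Proof of the Upper Bound

Replacing each $F_n$ by $\eta F_n$ multiplies $S,\rho,\Delta,\epsilon,\sigma$ by $\eta$. We may therefore assume $\eta=1$ and $S\le1$.

Stack the copies as $X=(x_n)_n$, with $\|X\|^2=\sum_na_n\|x_n\|^2$. We apply Appendix A to $F(X)=\sum_na_nf(x_n)$, whose gradient in this norm is $(\nabla f(x_n))_n$.

Let $\bar X=(\bar x,\dots,\bar x)$. Let $Q_cX$ and $Q_sX$ be the client-side and server-side parts of $X-\bar X$. Aggregation at time $k$ is the orthogonal projection
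$$P_k=I-\mathbf 1_{\tau\mid k}\,Q_c-\mathbf 1_{\tilde\tau\mid k}\,Q_s .$$
It fixes consensus states, and $\Phi$ maps consensus states to consensus states.

### B.1 Proof of Proposition 3.5

An ideal run satisfies $X^{t+1}=P_{t+1}\Phi(X^t)$. Write $r=r_k$, $v=\|\nabla f(\bar x^k)\|$, $m=\tilde\tau$ and $u=\rho\tau\le\frac14$. Note that $(1+\rho)^W\le e^2$.

**Step 1: a reference path.** Let $Y^t$ be the path with $Y^k=\bar X^k$. It stays in consensus, so (A.2) gives
$$\|X^{t+1}-Y^{t+1}\|^2\le(1+\rho)^2\|X^t-Y^t\|^2-\mathcal D(X^t,Y^t).$$
Hence $\|X^t-Y^t\|\le Cr$ for $k\le t\le k+W$. Summing the same inequality gives
$$\sum_{t=k}^{k+W-1}\ell^t\le Cr^2,\qquad\text{where }\ \ell^t=\mathcal D(X^t,Y^t)+\rho\|X^t-Y^t\|^2.\tag{B.1}$$

**Step 2: a round with little loss and little braking.** Let $\mathcal T$ be the set of multiples of $\tau$ in $(k,k+W-\tau]$. Then $1/(2u)\le|\mathcal T|\le2/u$.

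Put $p_t=\|Y^t-Y^{t+m}\|$. By (A.2), $p_{t+1}\le(1+\rho)p_t$, and $p_t\le Cmv$ throughout the window. For $t\in\mathcal T$, let $\mathcal B^t$ be $\mathcal B_m$ of the path started at $Y^t$. Lemma A.1(ii) and $m\le\tau$ give
$$0\le\mathcal B^t\le p_t^2-p_{t+\tau}^2+Cum^2v^2 .$$
The sum over $\mathcal T$ telescopes to at most $Cm^2v^2$. By Markov's inequality and (B.1), some $t\in\mathcal T$ satisfies both
$$\sum_{i=t}^{t+\tau-1}\ell^i\le Cur^2\qquad\text{and}\qquad\mathcal B^t\le Cum^2v^2.\tag{B.2}$$

**Step 3: that round removes most of the disagreement.** Let $x_i=\Phi^i(X^t)$ be the continuation without aggregation. Put $y_i=Y^{t+i}$ and $e_i=x_i-y_i$. Then $\|e_i\|\le Cr$ for $i\le2m$. Since $\mathcal B_m$ depends on only three points of a path,
$$\mathcal B_m(x)\le\mathcal B^t+Cr(mv+r).\tag{B.3}$$

Let $t+J$ be the first multiple of $\tilde\tau$ at or after $t$, so $0\le J<m$. If $J=0$, the clients agree from time $t$ on, and we are done.

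Otherwise, $X^{t+i}=x_i$ for $i<J$. The aggregation at time $t$ gives $Q_ce_0=0$. The aggregation at time $t+J$ removes the server-side disagreement. Therefore
$$r_{t+J}=\|Q_c(e_J-e_0)\|\le\|e_J-e_0\|.$$
Comparing $X^i$ with $\bar X^i$ in (A.2) shows that $r_{i+1}\le(1+\rho)r_i$. Lemma A.2, (B.2) and (B.3) now give
$$r_{k+W}^2\le CL\Big[\frac{ur^2}\gamma+\gamma\big(um^2v^2+rmv+r^2\big)\Big].$$

Take $\gamma=16CLu$, with $C$ from this display. This is at most one when $L^2u$ is small enough. We obtain
$$r_{k+W}^2\le\tfrac1{16}r^2+C'L^2u\big(um^2v^2+rmv+r^2\big).$$
For small $L^2u$, the last term in parentheses contributes at most $r^2/32$. By Young's inequality, the middle one contributes at most $r^2/32+CL^4u^2m^2v^2$. Since $um=\rho\tau\tilde\tau$, the proposition follows. ∎

### B.2 Proof of Theorem 3.6

The actual run satisfies
$$X^{k+1}=P_{k+1}\big(\Phi(X^k)-\beta^k-\xi^k\big).$$
Here $\beta^k$ is determined by the past and $\|\beta^k\|\le\epsilon$. The noise $\xi^k$ has conditional mean zero and conditional second moment at most $\sigma^2$.

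Put $V_k=\mathbb Er_k^2$ and $H_k=\mathbb E\|\nabla f(\bar x^k)\|^2$. Sums over $k$ run from $0$ to $K-1$. Aggregation preserves $\bar x^k$, so the descent inequality with $S\le1$ gives
$$\sum_kH_k\le2\Delta+KS\sigma^2\sum_na_n^2+\sum_kM_k,\tag{B.4}$$
where $M_k=\mathbb E\|\sum_na_n\nabla F_n(x_n^k)-\nabla f(\bar x^k)\|^2$.

**Case 1: $S\tau\le1/C_0$.** Unroll each block back to its last aggregation. This gives
$$V_k\le6\tau S^2\sum_{i=(k-\tau)_+}^{k-1}V_i+6\tau^2\epsilon^2+6\tau\sigma^2 .$$
Since $S\tau\le\frac14$, we get $\sum_kV_k\le CK(\tau^2\epsilon^2+\tau\sigma^2)$. Now $M_k\le S^2V_k$, and (B.4) proves (1).

**Case 2: $S\tau>1/C_0$.** Define
$$\rho_*=\min\big\{(C_0L^2\tau)^{-1},\ (C_0^4L^4S\tau^2\tilde\tau^2)^{-1/3}\big\}\le S .$$
If $\hat\tau<\tau_{\rm lcm}$, the condition $\rho\hat\tau\le1$ implies $\rho\le\rho_*$. Whenever $\rho\le\rho_*$, we replace $\rho$ by $\rho_*$, which preserves Assumption 3.4. After this replacement, one of two alternatives holds:

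- (I) $\rho=\rho_*$;
- (II) $\rho>\rho_*$ and $\rho\tau_{\rm lcm}\le1$.

Let $\nu=\epsilon^2/\rho+\sigma^2$. For any $Z$ determined by the past, Young's inequality and (A.2) give
$$\mathbb E\|X^{k+1}-P_{k+1}\Phi(Z)\|^2\le(1+7\rho)\,\mathbb E\|X^k-Z\|^2-\mathbb E\,\mathcal D(X^k,Z)+2\nu.\tag{B.5}$$

First take $Z=\bar X^k$. The left side is at least $V_{k+1}$, and $V_0=0$. Hence
$$\sum_k\mathbb E\,\mathcal D(X^k,\bar X^k)\le7\rho\sum_kV_k+2K\nu .$$
By (A.1), $M_k\le3\epsilon^2+3\rho^2V_k+6S\,\mathbb E\,\mathcal D(X^k,\bar X^k)$. Thus (B.4) becomes
$$\sum_kH_k\le2\Delta+CS\rho\sum_kV_k+CKS\nu.\tag{B.6}$$

Next let $Z$ follow the ideal run started from $X^k$. By (B.5), the two runs stay within mean squared distance $C\nu/\rho$ for $W=\lceil1/\rho\rceil$ iterations. Taking $k=0$ gives $V_i\le C\nu/\rho$ for $i<W$.

Under (I), Proposition 3.5 applies for large $C_0$ and gives
$$V_{k+W}\le\tfrac14V_k+C(L^2\rho\tau\tilde\tau)^2H_k+C\nu/\rho .$$
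Under (II), the ideal run meets a common multiple of the periods and then stays in consensus. In that case $V_{k+W}\le C\nu/\rho$.

Under (I) we have $S\rho(L^2\rho\tau\tilde\tau)^2\le C_0^{-4}$. Summing over $k$ therefore gives, under either alternative,
$$S\rho\sum_kV_k\le CC_0^{-4}\sum_kH_k+CKS\nu ,$$
with $C$ independent of $C_0$. Fix $C_0$ large and substitute into (B.6):
$$\mathcal E_K\le\frac{4\Delta}K+C\Big(\frac S{\rho_*}\epsilon^2+S\sigma^2\Big).$$
Finally, $S\tau>1/C_0$ implies
$$S\le C_0S^2\tau,\qquad \frac S{\rho_*}\le C_0L^2S\tau+(C_0LS\tau)^{4/3}\le CL^2S^2\tau^2 .$$
This proves (1). ∎

## C Proof of the Lower Bound

We construct two opposite curves that avoid aggregation (C.2) and fit a weakly convex function to them (C.3). We then place a ridge between the curves (C.4) and steer the clients onto them (C.5). Sec. C.6 chooses the parameters.

### C.1 A Normalized Statement

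Let $A$ be a large absolute constant. In Secs. C.2–C.5, the constants $C$ do not depend on $A$.

Take $\eta=1$ and $0<S\le1$. Take real numbers $\Lambda\ge1$, $0<U\le K$ and $\delta>0$. Put $\rho=\Lambda/U$ and $r_{\min}=\delta e^{-\Lambda}$, and assume
$$S\rho\delta^2\ge1,\qquad\rho\delta\le A^{-2},\qquad r_{\min}\le\rho.\tag{C.1}$$
These conditions imply $\rho\le S$, $\delta\ge1/S\ge1$ and $U\ge A^2\delta$.

Let $d_j=\operatorname{dist}(j\tau,\tilde\tau\mathbb Z)$. A *window* is an interval $[iU,(i+1)U)\subseteq[0,K)$ with $i$ an integer, and $c_i$ denotes its midpoint. A window is *good* if the indices $j$ with $j\tau$ in the window satisfy
$$0<d_j\le4U\qquad\text{and}\qquad\sum_j\delta/d_j\le A^{-2}.$$

**Proposition C.1.** Assume (C.1), and suppose at least $K/(2U)$ windows are good. There is an absolute constant $C_2\ge2$ such that, for $N\ge2$ equally weighted clients, some instance on $\mathbb R^4$ has the following properties.

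1. Each $F_n$ is $C_2S$-smooth and $C_2\rho$-weakly convex, and the initial gap is at most $C_2K$.
2. At least $K/16$ indices $k<K$ satisfy $\mathbb E\|\nabla f(\bar x^k)\|^2\ge S\rho\delta^2/16$.
3. The instance is of type (a) with $\epsilon\le C_2r_{\min}$, or of type (b) with $\sigma\le C_2\sqrt{NK}\,r_{\min}$, as we choose.

### C.2 Curves That Avoid Aggregation

Use coordinates $(z,w,y)\in\mathbb R\times\mathbb C\times\mathbb R$. The coordinate $\operatorname{Re}w$ is client-side, and $\operatorname{Im}w$ is server-side. The placement of $z$ and $y$ does not matter.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac34,\frac34]$ and zero outside $(-1,1)$. Let $\mathcal J$ be the set of $j$ with $j\tau$ in a good window. Define
$$\theta(t)=\frac\pi2\sum_{j\in\mathcal J}\chi\Big(\frac{t-j\tau}{d_j}\Big),\qquad\lambda(t)=\sum_{j\in\mathcal J}\frac{A\delta}{d_j^2+(t-j\tau)^2},$$
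$$\ell(t)=\int_{-\infty}^te^{-(t-s)/U}\lambda(s)\,ds,\qquad p(t)=\sum_{i\ \rm good}\chi\Big(\frac{4(t-c_i)}U\Big).$$
The two curves are $x_\pm(t)=(z(t),\pm w(t),0)$, where
$$z(t)=\int_0^te^{-\ell},\qquad w=r(\cos\theta+\mathrm i\sin\theta),\qquad r=\delta\,e^{-\ell-\Lambda(1-p)} .$$
Here $\theta$ performs the turns, and $\lambda$ is the rate at which they use up speed and radius. The function $p$ raises the radius to about $\delta$ in each good window.

Since $d_j\le\tau/2$, at most one summand of $\theta$ is nonzero at any time. By the definition of $d_j$,
$$\operatorname{Re}w(j\tau)=0\ \text{ for }j\in\mathcal J,\qquad\operatorname{Im}w(k)=0\ \text{ for }k\in\tilde\tau\mathbb Z.\tag{C.2}$$

**Bounds on $\lambda$ and $\ell$.** The $j$-th summand of $\lambda$ has integral $\pi A\delta/d_j$. On an interval of length $U$ at distance at least $iU$ from $j\tau$, with $i\ge1$, its integral is at most $A\delta/(i^2U)\le4A\delta/(i^2d_j)$. Summing window by window gives $\int_I\lambda\le C/A$ for every interval $I$ of length $U$. Hence $0\le\ell\le C/A\le0.1$, and $0.9\le\dot z\le1$.

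Every $j\in\mathcal J$ has $d_j\ge A^2\delta$, so $|\dot\lambda|\le\lambda/(A^2\delta)$. In particular, $0.9\lambda(t)\le\lambda(s)\le1.1\lambda(t)$ when $|s-t|\le1$. Also,
$$A^2\delta\,\lambda(t)\le e\int_t^{t+A^2\delta}\lambda\le C/A .$$
With $m=\lambda+\rho$, we conclude that
$$\delta\,m(t)\le2A^{-2}.\tag{C.3}$$

**Bounds on $w$.** We have $\dot\ell=\lambda-\ell/U$. Put $\alpha=\dot r/r$. The definitions give
$$|\alpha+\lambda|\le C\rho,\qquad|\dot\alpha|\le\frac{Cm}{A^2\delta},\qquad\dot\theta^2+|\ddot\theta|\le\frac{Cm}{A\delta}.$$
Using (C.3) and $r\le\delta$, we obtain
$$|\dot w|\le Cr\sqrt{\frac m{A\delta}}\le\frac12,\qquad|\ddot w|\le\frac{Cm}A.\tag{C.4}$$

### C.3 A Weakly Convex Function Along the Curves

In this section we omit the coordinate $y$. Prescribe gradients and values by
$$G_\pm(t)=x_\pm(t)-x_\pm(t+1)=:\big(G_z(t),\pm G_w(t)\big),\qquad\varphi(t)=6K+\int_0^t\langle G_+,\dot x_+\rangle .$$
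Since $\|G_\pm\|\le2$ and $\|\dot x_\pm\|\le2$, we have $\varphi\ge2K\ge\frac\delta2\|G_\pm\|^2$ on $[0,K]$.

From $\dot G_z(t)=\int_t^{t+1}\dot\ell\,e^{-\ell}$ and (C.4),
$$\frac\lambda2-\rho\le\dot G_z\le Cm,\qquad|\dot G_w|\le\frac{Cm}A,\qquad|G_w|\le Cr\sqrt{\frac m{A\delta}}.\tag{C.5}$$
Put $\zeta=\int_t^{t+1}\alpha$. Then $\zeta\le-0.9\lambda(t)+C\rho$ and $|\zeta|\le Cm(t)\le1$. Therefore
$$\langle G_w,w\rangle\ge r^2(1-e^\zeta)\ge r^2(-\zeta-\zeta^2)\ge r^2\Big(\frac m2-C\rho\Big).\tag{C.6}$$

We now verify (A.7). Fix times $t$ and $t'$, in either order. Unmarked functions are evaluated at $t$. Put
$$\mathcal I=\int_t^{t'}m(s)(t'-s)\,ds\ge0,\qquad M=\Big|\int_t^{t'}m\Big| .$$
Since $M^2=2\int_t^{t'}m(s)\big(\int_s^{t'}m\big)ds\le2\|m\|_\infty\mathcal I$, inequalities (C.3) and (C.5) give
$$\delta M^2\le\frac{4\mathcal I}{A^2},\qquad\delta\|G_+(t')-G_+(t)\|^2\le\frac{C\mathcal I}{A^2}.\tag{C.7}$$

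We also need the estimate
$$|w(t')-w(t)|^2\le C\delta\,\mathcal I/A.\tag{C.8}$$
The radial change is at most $C\delta M$, which (C.7) controls. For the angular change, note that at most two summands of $\theta$ differ at $t$ and $t'$. Each is nonzero at one of these endpoints.

For such a summand $j$, let $s_j=\min\{|t'-t|,d_j\}$. On the subinterval of length $s_j$ at that endpoint, $\lambda\ge A\delta/(5d_j^2)$. Hence $\mathcal I\ge A\delta s_j^2/(10d_j^2)$. The summand changes by at most $Cs_j/d_j$. Thus $\delta^2|\theta(t')-\theta(t)|^2\le C\delta\mathcal I/A$, which proves (C.8).

**Two points on the same curve.** Integration by parts gives
$$D_+:=\varphi(t')-\varphi(t)-\langle G_+(t),x_+(t')-x_+(t)\rangle=\int_t^{t'}\langle\dot G_+(s),x_+(t')-x_+(s)\rangle\,ds .$$
The vector $(x_+(t')-x_+(s))/(t'-s)$ has $z$-component in $[0.9,1]$ and $w$-component of modulus at most $\frac12$. By (C.5), its inner product with $\dot G_+(s)$ is at least $m(s)/3-2\rho$. Hence
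$$D_+\ge\mathcal I/3-\rho(t'-t)^2.\tag{C.9}$$
Now use (C.7) and $|z(t')-z(t)|\ge0.9|t'-t|$. For large $A$, this gives (A.7) with $\rho_1=C\rho$.

**Two points on opposite curves.** Here
$$D_-:=\varphi(t')-\varphi(t)-\langle G_+(t),x_-(t')-x_+(t)\rangle=D_++2\langle G_w,w(t')\rangle .$$
By (C.5), (C.6) and (C.8),
$$2\langle G_w,w(t')\rangle\ge mr^2-C\rho r^2-\frac CA\sqrt{mr^2\,\mathcal I}.$$
Combining this with (C.9), we get, for large $A$,
$$D_-\ge\tfrac14(\mathcal I+mr^2)-C\rho\big((t'-t)^2+r^2\big).$$
On the other hand, (C.5) and (C.7) give
$$\delta\|G_-(t')-G_+(t)\|^2\le2\delta\|G_+(t')-G_+(t)\|^2+8\delta|G_w|^2\le\frac CA(\mathcal I+mr^2).$$
Finally, $2r\le|w(t)+w(t')|+\frac12|t'-t|$, so
$$(t'-t)^2+r^2\le C\|x_-(t')-x_+(t)\|^2 .$$
Thus (A.7) again holds with $\rho_1=C\rho$.

The remaining pairs follow by the reflection $w\mapsto-w$. Also, $\delta\rho_1\le C/A^2\le\frac12$. We fix $A$ now.

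Apply Lemma A.3 to the times $0,\dots,K$ on both curves. It gives an $S$-smooth, $C\rho$-weakly convex function $f_0(z,w)\ge0$. A gradient step on $f_0$ maps $x_\pm(k)$ to $x_\pm(k+1)$.

### C.4 A Ridge Between the Curves

Put $y_0=\delta\sqrt{\rho/S}\le\delta$ and $\Psi(s)=\sqrt{1+s^2}-1$. Define
$$\beta(z,w)=\chi\Big(\frac{|w|}{0.9\,\delta}\Big)\sum_{i\ \rm good}\chi\Big(\frac{8(z-z(c_i))}U\Big),\qquad\psi=\rho\delta^2\,\Psi\Big(\frac y{y_0}+\beta(z,w)\Big).$$
The summands of $\beta$ have disjoint supports, so $\|\nabla\beta\|\le C/\delta$ and $\|\nabla^2\beta\|\le C/\delta^2$. Since $|\Psi'|\le1$ and $0\le\Psi''\le1$,
$$-C\rho I\preceq\nabla^2\psi\preceq CS\,I .$$

If the sum in $\beta$ is nonzero at $z(t)$, then $|t-c_i|<3U/16$ for some good window. In that case $p(t)=1$ and $r(t)\ge0.9\delta$, so the first factor of $\beta$ vanishes at $\pm w(t)$. Thus $\psi$ and $\nabla\psi$ vanish on both curves. Put $\hat f=f_0+\psi\ge0$. A gradient step on $\hat f$ still maps $x_\pm(k)$ to $x_\pm(k+1)$.

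Call an integer $k$ *central* if $|k-c_i|\le3U/32$ for a good window. Each good window contains at least $U/8$ central times, so there are at least $K/16$ in total. At a central time, $|w|\le2\delta/3$ implies $\beta(z(k),w)=1$. Consequently,
$$|\partial_y\hat f(z(k),w,0)|^2=S\rho\delta^2/2\qquad\text{for central }k\text{ and }|w|\le2\delta/3.\tag{C.10}$$

### C.5 Steering the Clients

Start at $x^0=0$. We arrange that every client is at $x_+(k)$ or $x_-(k)$ just before the aggregation stage at each time $k\ge1$. Call $k$ *quiet* if $p(k)=0$. Time $0$ is quiet, and central times are not.

If $k$ is not quiet, it lies in a good window. By (C.2), aggregation at time $k$ changes nothing. An exact step on $\hat f$ then keeps each client on its curve.

If $k$ is quiet, then $r(k)\le r_{\min}$. After aggregation, every client lies in the disc
$$B_k=\{(z(k),w,0):|w|\le r_{\min}\}.$$
For $x\in B_k$, put $\xi_\pm(x)=x-\nabla\hat f(x)-x_\pm(k+1)$. Smoothness gives $\|\xi_\pm(x)\|\le Cr_{\min}$. Adding $\xi_\pm(x)$ to the gradient sends the client to $x_\pm(k+1)$.

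**Type (a).** Assign signs $s_n$ whose mean has modulus at most $\frac13$. Let $x_n^k$ be the post-aggregation positions that result when client $n$ follows $x_{s_n}$, with $x_n^0=0$. Define
$$F_n(x)=\hat f(x)+\sum_{0\le k<K,\ k\ \rm quiet}\chi\big(4\|x-x_n^k\|\big)\,\big\langle\xi_{s_n}(x_n^k),\,x-x_n^k\big\rangle .$$
The values $z(k)$ are at least $0.9$ apart. The summands therefore have disjoint supports, and the $k$-th vanishes near every point with $z=z(k')$, $k'\ne k$. Their values, gradients and Hessians are bounded by $Cr_{\min}\le C\rho$.

By induction, the clients follow the intended positions. At a central time, $f=\hat f$ near $\bar x^k$, and (C.10) applies.

**Type (b).** Let $F_n=\hat f$ for all $n$, and put $q=1/(2NK)$. Outside the discs $B_k$ with $k$ quiet, the gradient is exact. On those discs, add the noise
$$\begin{cases}\xi_+(x)\ \text{ or }\ \xi_-(x),&\text{each with probability }(1-q)/2,\\[3pt]-\dfrac{1-q}{2q}\big(\xi_+(x)+\xi_-(x)\big),&\text{with probability }q.\end{cases}$$
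The noise has mean zero and variance at most $CNKr_{\min}^2$.

Draw all $NK$ outcomes in advance. With probability at least $\frac12$, the last outcome never occurs. Conditionally on this event, the clients' signs at a central time are independent and uniform, because they were drawn at the last quiet time.

The mean of these signs has modulus at most $\frac23$ with probability at least $\frac14$. This follows from Chebyshev's inequality for $N\ge3$ and directly for $N=2$. By (C.10), $\mathbb E\|\nabla f(\bar x^k)\|^2\ge S\rho\delta^2/16$ at every central time.

For both types, $f\ge-Cr_{\min}$ and $f(0)\le6K+C$. This proves Proposition C.1. ∎

### C.6 Proof of Theorem 3.7

We return to the parameters of the theorem. Multiplying $\Lambda$ by an absolute constant only changes $c$ in (2). We may therefore assume
$$\Lambda\ge1+2\ln K,\qquad C_2^2NK^3e^{-2\Lambda}S\Delta\le\omega^2.\tag{C.11}$$
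Put $R_\Lambda=(S+\rho\tau_{\rm eff}/\Lambda)\Delta/K\le2S\Delta$ and $\mu=\eta\rho\tau_{\rm eff}/\Lambda$. Let $C_3$ be a large absolute constant.

The first two cases use identical convex losses of one coordinate and exact gradients. Their instances are of both types.

**Case 1: $\eta\ge2/S$.** Take $f=Sz^2/2$ and $z^0=\sqrt{2\Delta/S}$. Every iterate has squared gradient at least $2S\Delta\ge R_\Lambda$.

**Case 2: $\eta<2/S$ and $\mu\le C_3$.** Put $g^2=\Delta/(\eta K+1/(2S))$ and start at $z=0$. Let $f$ have slope $-g$ for $z\le\eta gK$. After that, let the slope rise to zero at rate $S$ and stay there. The initial gap is $\Delta$. Every iterate has squared gradient
$$g^2\ge\min\{\Delta/(2\eta K),\ S\Delta\}\ge cR_\Lambda .$$

**Case 3: $\eta<2/S$ and $\mu>C_3$.** We apply Proposition C.1 with $S'$ and $\rho'$ in place of $S$ and $\rho$, where
$$S'=\frac{\eta S}{C_2},\qquad U_0=\frac{C_2\Lambda}{\eta\rho},\qquad U=\max\Big\{U_0,\frac\tau8\Big\},\qquad\rho'=\frac\Lambda U\le\frac{\eta\rho}{C_2}.$$
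For large $C_3$, we have $U_0\le\tau_{\rm eff}/32$. Hence $U\le K/8$, and there are at least $7K/(8U)$ windows. We choose $\delta$ so that $\rho'\delta\le A^{-2}$, at most $K/(4U)$ windows are bad, and
$$S'\rho'\delta^2\ge c\mu,\tag{C.12}$$
with $c$ independent of $C_3$.

*Suppose $U_0\le\tau/8$.* Take $\delta=1/(A^2\rho')$. A bad window contains a multiple of $\tau$, so at most $2K/\tau=K/(4U)$ windows are bad. Since $\rho\tau_{\rm eff}\le S\tau$, we have $S'\rho'\delta^2\ge c\,\eta S\tau/\Lambda\ge c\mu$.

*Suppose $U_0>\tau/8$.* Then $\tau<\tau_{\rm eff}$, which forces $\tau_{\rm eff}\le\kappa^{1/4}\sqrt{\tau\tilde\tau}$. Take
$$\delta=\frac{\tau\tilde\tau}{64A^2U\Lambda}.$$
Then $\rho'\delta\le A^{-2}$, and
$$S'\rho'\delta^2\ge c\,\frac{\eta^4S\rho^3\tau^2\tilde\tau^2}{\Lambda^4}\ge c\mu^4\ge c\mu .$$

It remains to count the bad windows in this subcase. Every $d_j$ is at most $\tau/2\le4U$. Let $\Gamma=\gcd(\tau,\tilde\tau)$. Over $\tilde\tau/\Gamma$ consecutive indices $j$, the residue of $j\tau$ modulo $\tilde\tau$ takes each of the values $0,\Gamma,\dots,\tilde\tau-\Gamma$ once. So one $d_j$ is zero, and the others satisfy
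$$\sum_j\frac1{d_j}\le\frac{2(1+\ln K)}\Gamma\le\frac{2\Lambda}\Gamma .$$
At most $2K/\tau_{\rm lcm}$ such groups cover $[0,K)$. A bad window contains an index with $d_j=0$ or has $\sum_jA^2\delta/d_j>1$. Using $U\le\tau_{\rm lcm}/32$ and $\Gamma\tau_{\rm lcm}=\tau\tilde\tau$, the number of bad windows is at most
$$\frac{2K}{\tau_{\rm lcm}}\Big(1+\frac{2A^2\delta\Lambda}\Gamma\Big)\le\frac K{16U}+\frac K{16U}.$$

In both subcases, (C.12) gives $S'\rho'\delta^2\ge1$ for large $C_3$. Also, $r_{\min}\le Ke^{-\Lambda}\le1/K\le\rho'$. So (C.1) holds, and Proposition C.1 supplies losses $F_n'$.

**Rescaling.** Define
$$F_n(x)=\frac{v^2}\eta F_n'\Big(\frac xv\Big),\qquad v^2=\frac{\eta\Delta}{C_2K},$$
and scale the stochastic gradients in the same way. The iterates with learning rate $\eta$ are $v$ times the normalized iterates. Each $F_n$ is $S$-smooth and $\rho$-weakly convex, and the initial gap is at most $\Delta$.

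Squared gradients are multiplied by $\Delta/(C_2\eta K)$. This factor is at most $S\Delta$, because $\eta SK\ge\eta\rho\tau_{\rm eff}\ge1$. By (C.11), the heterogeneity in type (a) and the noise level in type (b) are at most $\omega$.

Finally, at each of the at least $K/16$ central times,
$$\mathbb E\|\nabla f(\bar x^k)\|^2\ge\frac{\Delta}{16C_2\eta K}\max\{1,c\mu\}\ge c'R_\Lambda ,$$
where we used $1/\eta>S/2$. This proves (2). ∎
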